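\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\tz}{\theta_0}
\newcommand{\tes}{\hat{\theta}_N}
\newcommand{\sumi}{\sum_{i=1}^N}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}

\title[Local asymptotics for the GH mixed-effects model]
{A short proof of the local likelihood asymptotics for the generalized hyperbolic mixed-effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Fujinaga and Masuda on the local asymptotic normality of the generalized hyperbolic mixed-effects location-scale model and the asymptotic normality of its local maximum-likelihood estimator.
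The likelihood ratio is a conditional expectation of an elementary function, so one exponential moment and Jensen's inequality control all the derivatives that are needed.
A single Taylor expansion then gives both assertions.
Neither Bessel functions nor a general theorem on maximum likelihood is used, and all expectations are taken under the true parameter.
We also make explicit a uniformity in the covariates that the original proof uses tacitly, and show by example that it cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

In longitudinal data, individuals often differ in their variability as well as in their level.
The linear mixed-effects model \cite{LaiWar82} puts a random effect on the level only, and the location-scale model of \cite{HedMerDem08} adds one on the scale, at the price of a likelihood that has to be integrated numerically.
Fujinaga and Masuda \cite{FujMas22} proposed to describe the $j$th measurement on the $i$th individual by
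\begin{equation}\label{model}
Y_{ij}=x_{ij}^\top\beta+s(z_{ij},\alpha)v_i+\sqrt{v_i}\,\sigma(w_{ij},\tau)\ep_{ij},
\qquad 1\le j\le n_i,\quad 1\le i\le N,
\end{equation}
with standard normal noise $\ep_{ij}$ and a generalized inverse Gaussian (GIG) random effect $v_i$.
The vector $Y_i=(Y_{ij})_{j\le n_i}$ then has a generalized hyperbolic (GH) distribution, and the log-likelihood $\ell_N$ has a closed form.

\subsection{Previous studies}

The main theorem of \cite{FujMas22}, Theorem 2.3 there, says that the model is locally asymptotically normal (LAN) and that $\ell_N$ has a local maximum point which, after centering and norming, is asymptotically equivalent to the normalized score.
The proof given there is the only one we know of, and it has two parts.

The first part consists of moment bounds for three derivatives of $\ell_N$ \cite[(2.6), (2.7)]{FujMas22}.
They are based on differentiating the closed form, and the computation is left to the reader.
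That form contains the logarithm of a modified Bessel function $K_\nu(t)$, where both $\nu$ and $t$ depend on the parameter and $t$ is an unbounded random variable.
One therefore has to control the mixed derivatives of $\log K_\nu(t)$ in $(\nu,t)$ up to order three.

The second part is an appeal to Sweeting's theorems on the uniform asymptotic normality of the maximum-likelihood estimator (MLE) \cite{Swe80}.
For this, the observed information is shown to converge uniformly over a neighborhood of true values, and the norming matrices must depend on the true value in an equicontinuous way.
The same route is taken for a Gaussian mixed-effects model in \cite{ImaMasTaj23}.

\subsection{Our objective}

We prove the theorem without either part.
The point is to leave the random effect unintegrated.
The joint log-likelihood ratio of $(Y_i,v_i)$ is an elementary expression whose derivatives are bounded by a multiple of the single variable
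\[
W_i=v_i+v_i^{-1}+\sum_{j=1}^{n_i}\ep_{ij}^2,
\]
and $W_i$ has an exponential moment.
Conditioning on $Y_i$ turns this into an upper bound for the derivatives of the observed likelihood ratio, and Jensen's inequality gives a lower bound for the ratio itself.
After that it suffices to expand $\ell_N$ on one shrinking ball and to complete the square.
The only limit theorem used is Lyapunov's central limit theorem.

The individual devices are classical.
Expressing an observed likelihood and its derivatives through conditional expectations of complete-data quantities is the basis of Sundberg's theory of incomplete data from an exponential family \cite{Sun74}, which is the closest precedent in method; see also \cite{Lou82}.
The same idea underlies the preservation of LAN and of quadratic-mean differentiability under loss of information \cite{LeCYan88,Pol11}.
Bounding the observed likelihood ratio from below by Jensen's inequality is familiar from the EM algorithm \cite{DemLaiRub77}, which was applied to GH distributions in \cite{Pro04}.
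The expansion with a dominated third derivative goes back to Cram\'er \cite{Cra46}, and the comparison of a maximizer with the vertex of the approximating quadratic can be found in the proof of \cite[Theorem 5.23]{vdV98}.
Our contribution is the envelope $W_i$ for the non-identically distributed model \eqref{model}, and the short complete proof that results.

One point about the hypotheses should be made at once.
In \cite{FujMas22}, the functions $s$ and $\sigma$ are assumed to be smooth in the parameter for each value of the covariate, whereas the moment bounds drawn from this assumption are uniform over the individuals.
We write this uniformity out as Assumption \ref{as:smooth}(3).
Some such condition is indispensable, since the statement is false if none is imposed.

Section \ref{sec:model} contains the whole proof.
Section \ref{sec:onestep} shows that the same bounds cover the one-step estimator and Studentization, and Section \ref{sec:cr} comments on the scope of the argument.
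Appendix \ref{sec:example}, which is not needed for the proof, gives the counterexample just mentioned.

\section{Generalized hyperbolic mixed-effects model}\label{sec:model}

\subsection{Setup}

The ingredients of \eqref{model} are the following.
\begin{itemize}
\item The covariate vectors $x_{ij}$, $z_{ij}$, $w_{ij}$ are non-random, and $s$ and $\sigma>0$ are known measurable functions. We abbreviate $s_{ij}(\alpha)=s(z_{ij},\alpha)$ and $\sigma_{ij}(\tau)=\sigma(w_{ij},\tau)$.
\item All the $v_i$ and $\ep_{ij}$ are independent, $\ep_{ij}\sim N(0,1)$, and $v_i$ has the $GIG(\lambda,\delta,\gamma)$ density
\begin{equation}\label{gig}
c(\lambda,\delta,\gamma)\,v^{\lambda-1}\exp\left\{-\frac12\left(\frac{\delta^2}{v}+\gamma^2v\right)\right\},\qquad v>0.
\end{equation}
\item The parameter $\theta=(\beta,\alpha,\tau,\lambda,\delta,\gamma)$ ranges over an open set $\Theta\subset\R^p$ on which $\delta,\gamma>0$.
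\end{itemize}
Of the normalizing constant $c$ we need only that it is positive and smooth.
This follows by differentiating the integral $1/c$ under the integral sign: locally in the parameters, every derivative of the integrand is bounded by a multiple of $e^{-a(v+1/v)}$ for some $a>0$.

Let $f_i(y,v;\theta)>0$ be the joint density of $(Y_i,v_i)$.
It is the product of \eqref{gig} and the $N(x_{ij}^\top\beta+s_{ij}(\alpha)v,\,\sigma_{ij}^2(\tau)v)$ densities at $y_j$, $j\le n_i$.
The log-likelihood of $(Y_1,\dots,Y_N)$ is
\[
\ell_N(\theta)=\sumi\zeta_i(\theta),\qquad \zeta_i(\theta):=\log\int_0^\infty f_i(Y_i,v;\theta)\,dv.
\]

\subsection{Local asymptotics of the MLE}

Fix the true value $\tz=(\beta_0,\alpha_0,\tau_0,\lambda_0,\delta_0,\gamma_0)\in\Theta$.
The symbols $P$, $E$, $O_p$, $o_p$, and $\cil$ (convergence in law) all refer to $\tz$, and limits are for $N\to\infty$.
We write $M^{\otimes2}=MM^\top$, and $a\lesssim b$ if $a\le Cb$ with a non-random $C$ independent of $i$, $N$, and $\theta$.

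\begin{assump}\label{as:smooth}
For some closed ball $U\subset\Theta$ centered at $\tz$:
\begin{enumerate}
\item $n_i$ and $|x_{ij}|$ are bounded in $(i,j)$;
\item $s_{ij}$ and $\sigma_{ij}$ are of class $\mathcal{C}^3$ on $U$, and $\inf_{i,j}\inf_U\sigma_{ij}>0$;
\item the derivatives of $s_{ij}$ and $\sigma_{ij}$ of orders $1$, $2$, $3$ are bounded on $U$ uniformly in $(i,j)$.
\end{enumerate}
\end{assump}

\begin{assump}\label{as:info}
The smallest eigenvalue of $N^{-1}\sumi E[(\p_\theta\zeta_i(\tz))^{\otimes2}]$ has a positive lower limit.
\end{assump}

Items (1) and (2) are implied by \cite[Assumption 2.1]{FujMas22}, and item (3) is discussed in Remark \ref{rem:uniform}.
Assumption \ref{as:info} is \cite[Assumption 2.2]{FujMas22}, imposed at $\tz$ only instead of on a neighborhood; the expectations in it are finite by Step 2 below.
For large $N$ we may define the symmetric positive-definite norming matrix and the normalized score by
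\[
A_N:=\bigg(\sumi E\big[(\p_\theta\zeta_i(\tz))^{\otimes2}\big]\bigg)^{1/2},
\qquad \Delta_N:=A_N^{-1}\p_\theta\ell_N(\tz),
\]
and we have $|A_N^{-1}|\lesssim N^{-1/2}$.
The next four steps prove Theorem \ref{thm:main}, stated at their end.

\subsubsection*{Step 1: The complete-data likelihood ratio}

Put $\Lambda_i(\theta):=f_i(Y_i,v_i;\theta)/f_i(Y_i,v_i;\tz)$.
Through \eqref{model} at $\tz$, we regard $\ep_{ij}$, and hence $W_i=v_i+v_i^{-1}+\sum_j\ep_{ij}^2$, as functions of $(Y_i,v_i)$.
Substitution gives
\begin{equation}\label{complete}
\begin{split}
\log\Lambda_i(\theta)
&=\log\frac{c(\lambda,\delta,\gamma)}{c(\lambda_0,\delta_0,\gamma_0)}
+(\lambda-\lambda_0)\log v_i-\frac{\delta^2-\delta_0^2}{2v_i}-\frac{\gamma^2-\gamma_0^2}{2}v_i\\
&\qquad+\sum_{j=1}^{n_i}\left\{\log a_{ij}+\frac12\ep_{ij}^2
-\frac12\left(a_{ij}\ep_{ij}-b_{ij}v_i^{-1/2}-d_{ij}v_i^{1/2}\right)^2\right\},
\end{split}
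\end{equation}
where
\[
a_{ij}=\frac{\sigma_{ij}(\tau_0)}{\sigma_{ij}(\tau)},\qquad
b_{ij}=\frac{x_{ij}^\top(\beta-\beta_0)}{\sigma_{ij}(\tau)},\qquad
d_{ij}=\frac{s_{ij}(\alpha)-s_{ij}(\alpha_0)}{\sigma_{ij}(\tau)}.
\]
Thus $\log\Lambda_i$ is a linear combination of the variables $1$, $\log v_i$, $v_i^{\pm1}$, $\ep_{ij}^2$, and $\ep_{ij}v_i^{\pm1/2}$, each at most $W_i$ in absolute value.
By Assumption \ref{as:smooth}, the number of terms is bounded, and the non-random coefficients have uniformly bounded derivatives of orders $1$, $2$, $3$ on $U$.
Hence
\begin{equation}\label{logbound}
\sup_U|\p_\theta^k\log\Lambda_i|\lesssim W_i,\qquad k=1,2,3.
\end{equation}

By \eqref{gig} and the boundedness of $n_i$, we have $\sup_iE[e^{\kappa W_i}]<\infty$ whenever $2\kappa<\min\{1,\delta_0^2,\gamma_0^2\}$.
We can therefore fix $\eta>0$ such that
\begin{equation}\label{expmoment}
\sup_iE\big[e^{24\eta W_i}\big]<\infty.
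\end{equation}
Since $\log\Lambda_i(\tz)=0$, the case $k=1$ of \eqref{logbound} gives an open ball $B\subset U$, centered at $\tz$, non-random and independent of $i$, on which $|\log\Lambda_i|\le\eta W_i/2$.
The chain rule gives $|\p_\theta^k\Lambda_i|\lesssim W_i^3\Lambda_i$ for $k\le3$, and $W_i^3\lesssim e^{\eta W_i/2}$.
So on $B$,
\begin{equation}\label{envelope}
\Lambda_i^{-1}\le e^{\eta W_i},\qquad |\p_\theta^k\Lambda_i|\lesssim e^{\eta W_i}\quad(0\le k\le3).
\end{equation}

\subsubsection*{Step 2: Conditioning on the data}

Let $E[\,\cdot\,|Y_i]$ denote integration against $f_i(Y_i,v;\tz)e^{-\zeta_i(\tz)}dv$, the conditional law of $v_i$.
For every $\theta$, the observed likelihood ratio is
\[
L_i(\theta):=e^{\zeta_i(\theta)-\zeta_i(\tz)}=E[\Lambda_i(\theta)|Y_i].
\]
Put $M_i:=E[e^{\eta W_i}|Y_i]\ge1$.
By \eqref{expmoment} and Jensen's inequality, $\sup_iE[M_i^{24}]<\infty$.
On the almost sure event $\{M_i<\infty\}$, the bounds \eqref{envelope} allow us to differentiate under the integral sign.
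Thus $L_i\in\mathcal{C}^3(B)$, and on $B$,
\begin{equation}\label{Lbound}
|\p_\theta^kL_i|\lesssim M_i\quad(0\le k\le3),\qquad
L_i^{-1}\le E[\Lambda_i^{-1}|Y_i]\le M_i,
\end{equation}
where Jensen's inequality was used again for $L_i^{-1}$.
A partial derivative of $\log L_i$ of order $1$, $2$, or $3$ is a polynomial of degree at most three in the entries of $L_i^{-1}\p_\theta^kL_i$, $1\le k\le3$, and these entries are $\lesssim M_i^2$ in absolute value.
With $H_i:=M_i^6$, we obtain
\begin{equation}\label{key}
\max_{k=1,2,3}\,\sup_B|\p_\theta^k\zeta_i|\lesssim H_i,\qquad \sup_iE[H_i^4]<\infty.
\end{equation}
By \eqref{Lbound} we may also differentiate the identity $E[L_i(\theta)]=1$ twice under the expectation.
At $\tz$ this yields
\begin{equation}\label{bartlett}
E[\p_\theta\zeta_i(\tz)]=0,\qquad
E\big[\p_\theta^2\zeta_i(\tz)+(\p_\theta\zeta_i(\tz))^{\otimes2}\big]=0.
\end{equation}

\subsubsection*{Step 3: Quadratic expansion}

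By \eqref{bartlett}, $\Delta_N$ is a sum of independent centered vectors and has covariance matrix $I_p$.
By \eqref{key}, the third absolute moments of the summands add up to $O(N^{-1/2})$.
Lyapunov's theorem, applied to each linear functional of $\Delta_N$, gives
\begin{equation}\label{clt}
\Delta_N\cil N(0,I_p).
\end{equation}
Likewise, $\p_\theta^2\ell_N(\tz)+A_N^2$ is a sum of $N$ independent centered matrices with bounded second moments.
The inequalities of Chebyshev and Markov give
\begin{equation}\label{hessian}
\p_\theta^2\ell_N(\tz)+A_N^2=O_p(N^{1/2}),\qquad
\sup_B|\p_\theta^3\ell_N|\lesssim\sumi H_i=O_p(N).
\end{equation}
Let $r_N:=N^{-2/5}$, which is eventually smaller than the radius of $B$.
For $|t|\le r_N$, Taylor's formula with the square completed reads
\begin{equation}\label{expansion}
\ell_N(\tz+t)-\ell_N(\tz)=\frac12|\Delta_N|^2-\frac12|A_Nt-\Delta_N|^2+R_N(t),
\end{equation}
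where, by \eqref{hessian},
\[
\overline{R}_N:=\sup_{|t|\le r_N}|R_N(t)|=O_p\big(N^{1/2}r_N^2+Nr_N^3\big)=o_p(1).
\]
If $(u_N)$ is bounded, then $t=A_N^{-1}u_N=O(N^{-1/2})$ eventually satisfies $|t|\le r_N$, and the right-hand side of \eqref{expansion} becomes $u_N^\top\Delta_N-|u_N|^2/2+o_p(1)$.

\subsubsection*{Step 4: The local maximum}

Let $\hat t_N$ maximize the continuous function $t\mapsto\ell_N(\tz+t)$ over $\{|t|\le r_N\}$; for a measurable choice, take the lexicographically smallest maximizer.
The point $A_N^{-1}\Delta_N$ is $O_p(N^{-1/2})$, so it lies in this ball with probability tending to one.
When it does, comparing the values of \eqref{expansion} at $\hat t_N$ and at $A_N^{-1}\Delta_N$ gives
\[
|A_N\hat t_N-\Delta_N|^2\le4\overline{R}_N.
\]
Hence $A_N\hat t_N=\Delta_N+o_p(1)$, and in particular $\hat t_N=O_p(N^{-1/2})=o_p(r_N)$.
With probability tending to one, $\hat t_N$ is therefore an interior point of the ball, and $\tes:=\tz+\hat t_N$ is a local maximum point of $\ell_N$.

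\medskip

This completes the proof of the following result, whose conclusions are those of \cite[Theorem 2.3]{FujMas22}.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:smooth} and \ref{as:info} hold.
\begin{enumerate}
\item We have $\Delta_N\cil N(0,I_p)$, and every bounded sequence $(u_N)$ in $\R^p$ satisfies
\[
\ell_N(\tz+A_N^{-1}u_N)-\ell_N(\tz)=u_N^\top\Delta_N-\frac12|u_N|^2+o_p(1).
\]
\item There are random vectors $\tes$ such that $\tes$ is a local maximum point of $\ell_N$ with probability tending to one, and
\[
A_N(\tes-\tz)=\Delta_N+o_p(1)\cil N(0,I_p).
\]
\end{enumerate}
\end{thm}

\begin{rem}[Uniformity in the covariates]\label{rem:uniform}
In \cite{FujMas22} the covariates $z_{ij}$ and $w_{ij}$ are assumed to be bounded.
Assumption \ref{as:smooth}(3) is then automatic if the parameter derivatives of $s$ and $\sigma$ are jointly continuous, or just locally bounded, in the covariate and the parameter.
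This covers the functions $\tanh(z^\top\alpha)$ and $\exp(w^\top\tau/2)$ used there.
If $s$ and $\sigma$ are merely measurable in the covariate, both the bound \cite[(2.6)]{FujMas22} and the theorem can fail; see Appendix \ref{sec:example}.

Nothing is lost by our particular way of expressing the uniformity.
Besides Assumption \ref{as:info} and the smoothness of $\ell_N$, Steps 3 and 4 use only \eqref{bartlett}, bounded third moments of $\p_\theta\zeta_i(\tz)$, bounded second moments of $\p_\theta^2\zeta_i(\tz)$, and $\sup_B|\p_\theta^3\ell_N|=O_p(N)$.
All of these are contained in the intermediate claims of \cite[Section 2.2]{FujMas22}.
So Steps 3 and 4 prove the theorem under any reading of the hypotheses for which the original argument is valid.
\end{rem}

\section{One-step estimator and Studentization}\label{sec:onestep}

The moment bounds of \cite{FujMas22} are used again there to treat the Newton--Raphson estimator and confidence sets.
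We check that \eqref{key} serves these purposes too; the argument is the usual one \cite[Section 5.7]{vdV98}.

Keep Assumptions \ref{as:smooth} and \ref{as:info}, and let $\tes^0=\tz+O_p(N^{-1/2})$.
By \eqref{hessian} and Taylor's formula,
\begin{equation}\label{newton}
-\p_\theta^2\ell_N(\tes^0)=A_N^2+O_p(N^{1/2}),\qquad
\p_\theta\ell_N(\tes^0)=A_N\Delta_N-A_N^2(\tes^0-\tz)+O_p(1).
\end{equation}
By \eqref{key} and Assumption \ref{as:info}, the eigenvalues of $N^{-1}A_N^2$ eventually stay in a compact subset of $(0,\infty)$.
The first matrix in \eqref{newton} is thus invertible with probability tending to one, with inverse $A_N^{-2}+O_p(N^{-3/2})$.
Multiplying out, we find that $\tes^1:=\tes^0-\{\p_\theta^2\ell_N(\tes^0)\}^{-1}\p_\theta\ell_N(\tes^0)$ satisfies
\begin{equation}\label{onestep}
A_N(\tes^1-\tz)=\Delta_N+O_p(N^{-1/2}).
\end{equation}
The Newton--Raphson step does not move a critical point.
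Taking $\tes^0=\tes$ therefore shows that the remainder in Theorem \ref{thm:main}(2) is in fact $O_p(N^{-1/2})$.

\begin{rem}[Studentization]
The mean value theorem, \eqref{key}, and Chebyshev's inequality give
\[
\bigg|\sumi(\p_\theta\zeta_i(\tes))^{\otimes2}-A_N^2\bigg|
\lesssim|\tes-\tz|\sumi H_i^2+\bigg|\sumi(\p_\theta\zeta_i(\tz))^{\otimes2}-A_N^2\bigg|=O_p(N^{1/2}).
\]
Let $\hat A_N$ be the square root of either $\sumi(\p_\theta\zeta_i(\tes))^{\otimes2}$ or $-\p_\theta^2\ell_N(\tes)$.
The square root is uniformly continuous on compact sets of positive-definite matrices, so the last display and \eqref{newton} give $\hat A_N=A_N+o_p(N^{1/2})$ in both cases.
Hence $\hat A_N(\tes-\tz)\cil N(0,I_p)$, as in \cite[Remark 2.5]{FujMas22}.
\end{rem}

\section{Concluding remarks}\label{sec:cr}

The closed form of the GH density is useful for computing estimates, but the local asymptotic theory does not need it.
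The specific form of the model entered our proof only through \eqref{logbound} and \eqref{expmoment}.
We end with two comments on the reach of these two bounds.

\begin{enumerate}
\item \textit{Non-diagonal scale matrices.}
As suggested in \cite[Section 4]{FujMas22}, one may replace the noise vector in \eqref{model} by $\sqrt{v_i}\,S_i(\tau)(\ep_{i1},\dots,\ep_{in_i})^\top$ with an invertible matrix $S_i(\tau)$.
Suppose that $S_i$ is of class $\mathcal{C}^3$, and that $S_i^{-1}$ and the first three derivatives of $S_i$ are bounded on $U$ uniformly in $i$.
The only new variables in \eqref{complete} are then the products $\ep_{ij}\ep_{ik}$, which are also bounded by $W_i$.
So Theorem \ref{thm:main} holds for this extension with the same proof.

\item \textit{What is not covered.}
The exponential moment \eqref{expmoment} requires $\delta_0,\gamma_0>0$.
The gamma and inverse-gamma boundary cases are thus excluded, as they are in \cite{FujMas22}.
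Like the original theorem, ours concerns a fixed true value and makes no claim about the global maximum of $\ell_N$.
\end{enumerate}

\appendix

\section{The need for uniformity in the covariates}\label{sec:example}

We construct a model that satisfies the literal wording of \cite[Assumptions 2.1 and 2.2]{FujMas22} but in which $\Delta_N$ does not converge in law to $N(0,I_p)$.
Both parts of the theorem then fail.

\subsection{The model}

Take $\Theta=(-1,1)^4\times(1/2,2)^2$, $\tz=(0,0,0,0,1,1)$, and
\[
s(z,\alpha)=\tanh(\alpha/z)\quad(z\ne0),\qquad s(0,\alpha)=0,\qquad \sigma(w,\tau)=\exp(\tau\sin w).
\]
Put $m_i=i$ if $i\in\{k!:k\ge1\}$, and $m_i=1$ otherwise.
Let $n_i=2$, $(x_{i1},z_{i1},w_{i1})=(0,0,0)$, and $(x_{i2},z_{i2},w_{i2})=(1,1/m_i,\pi/2)$, so that
\[
Y_{i1}=\sqrt{v_i}\,\ep_{i1},\qquad Y_{i2}=\beta+\tanh(m_i\alpha)v_i+e^\tau\sqrt{v_i}\,\ep_{i2}.
\]
The $n_i$ and the covariates are bounded, $s$ and $\sigma$ are smooth in the parameter for each covariate value, and $\sigma\ge e^{-1}$.
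This is all that \cite[Assumption 2.1]{FujMas22} asks.

Steps 1 and 2 apply to each individual separately, at any base point, with constants depending on $i$.
In particular all information matrices are finite.
For $h\in\R^6$, formula \eqref{complete} gives $h^\top\p_\theta\zeta_i(\tz)=E[D_i|Y_i]$, where
\begin{equation}\label{score}
D_i=\big(h_1v_i^{-1/2}+h_2m_iv_i^{1/2}\big)\ep_{i2}+h_3(\ep_{i2}^2-1)+q(v_i)
\end{equation}
and $q(v)=h_4\log v-h_5/v-h_6v+\mathrm{const}$.

\subsection{The information condition}

Let $J(\theta)$ be the Fisher information of the first individual, which is shared by all those with $m_i=1$.
Suppose that $h^\top J(\tz)h=0$.
Then $E[D_1|Y_1]=0$, so $D_1$ is orthogonal to $\cos(tY_{11})$ and to $Y_{12}\cos(tY_{11})$.
That is,
\[
E\big[q(v_1)e^{-t^2v_1/2}\big]=0,\qquad E\big[(h_1+h_2v_1)e^{-t^2v_1/2}\big]=0,\qquad t\in\R.
\]
By uniqueness of Laplace transforms, $q(v)$ and $h_1+h_2v$ vanish identically, so $h_k=0$ for $k\ne3$.
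Then $0=E[D_1Y_{12}^2]=2h_3E[v_1]$, and $h=0$.
Thus $J(\tz)$ is positive definite.

By \eqref{Lbound} and dominated convergence, $J(\theta)=E[L_1(\theta)^{-1}(\p_\theta L_1(\theta))^{\otimes2}]$ is continuous near $\tz$.
It is therefore uniformly positive definite on a compact neighborhood of $\tz$.
The proportion of $i\le N$ with $m_i=1$ tends to one, and the other individuals contribute nonnegative-definite matrices.
Hence \cite[Assumption 2.2]{FujMas22} holds on that neighborhood.

\subsection{Failure of asymptotic normality}

By \eqref{score}, $\p_\alpha\zeta_i(\tz)=m_iY_{i2}$, where the $Y_{i2}=\sqrt{v_i}\,\ep_{i2}$ are i.i.d.\ under $P$.
Let $e$ be the coordinate vector of $\alpha$ and $e_N:=A_Ne/|A_Ne|$.
Then
\[
e_N^\top\Delta_N=\bigg(E[v_1]\sumi m_i^2\bigg)^{-1/2}\sumi m_iY_{i2}.
\]
For $N=k!$ we have $m_N^2=N^2$, while $\sum_{i<N}m_i^2\le N+N^2/k$.
Along this subsequence the last summand dominates, and $e_N^\top\Delta_N$ converges in law to $(v_1/E[v_1])^{1/2}\ep_{12}$.
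This limit is not standard normal, since its fourth moment is $3E[v_1^2]/E[v_1]^2>3$.
As the $e_N$ are non-random unit vectors, $\Delta_N\cil N(0,I_6)$ would imply $e_N^\top\Delta_N\cil N(0,1)$.
So \eqref{clt} fails in this model.

\end{document}
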